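# UNBOUNDED LOSS, CONVERGENT SAMPLER: SIGNED DIFFUSION TRAINING AS A PROBABILITY REPAIR AND ITS SHARP CRPS COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doubly robust correction can give a diffusion model a signed target and a training loss that is unbounded below. We ask what the model generates if training continues anyway. Under gradient flow in function space, the loss diverges at least exponentially, yet the stochastic sampler converges to an explicit probability law. From zero initialization, its Kullback–Leibler error at training time $\tau$ is at most $1/(2\tau)$, whatever the dimension or the amount of negative mass. Stopping each noising path at a specified boundary gives a loss that is bounded below across architectures and targets the same law. We then determine the statistical cost of this implicit repair. For bounded scalar outcomes, its excess continuous ranked probability score (CRPS) is of order at most $\sqrt{\log n}/n$ plus a squared nuisance product. The factor $\sqrt{\log n}$ is necessary even with a known propensity. When the true density is bounded below and the product is negligible, the factor disappears and the generated law is first-order equivalent to the doubly robust estimator.

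## 1 INTRODUCTION

A counterfactual generator can be debiased by adding an inverse-probability correction to its training loss (Melnychuk & Feuerriegel, 2026; Luedtke & Fukumizu, 2025). The corrected loss averages against a measure of total mass one that may be negative on some sets. Anonymous (2026) shows that a diffusion loss can then be unbounded below, and proposes projecting the target onto probability laws. In that paper's experiments, however, a diffusion trained on the unrepaired loss for a fixed budget predicts about as well as the projection. Does this depend on ending training early, or is the diffusion performing a repair of its own?

Take the binary target $Q=\frac32\delta_0-\frac12\delta_1$ from that paper. At signal-to-noise ratio $r$ and input $z$, the curvature of the denoising loss is proportional to

$$h(r,z)=\tfrac32-\tfrac12e^{z-r/2}.$$

Training diverges wherever $h<0$. Now follow the noised versions of an outcome $y$ as $r$ increases. They form a Brownian path with drift $y$. This path avoids the zeros of $h$ with probability $2/3$ when $y=0$, and with probability zero when $y=1$. Multiplying the two masses by these probabilities gives $(1,0)$, a probability distribution.

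This calculation is general. Theorem 1 identifies the reweighted target as the law generated by the stationary denoiser. Theorem 2 shows that training reaches this law although the loss has no minimum. Theorem 3 gives a bounded objective for the same law when parameters are shared across inputs. Theorems 4–6 give matching upper and lower bounds on its CRPS cost.

The closest earlier work is Signed Rectified Flow (Liao et al., 2026a), which shows that an exact deterministic flow avoids the negative part of a signed target. Liao et al. (2026b) observe that its velocity is a saddle point of the signed loss, which minimization does not recover. Our training result shows that the stochastic sampler converges nonetheless. Appendix C discusses these works and the classical tools we use.

## 2 WHAT DOES A SIGNED DIFFUSION GENERATE?

### 2.1 The signed denoising loss

A *target* is a signed measure $Q=Q^+-Q^-$ on $\mathbb R^d$ with mass one and $\int e^{\lambda|y|}d|Q|<\infty$ for every $\lambda>0$. Finite combinations of point masses and Gaussian laws satisfy the moment condition. Write $Qf=\int f\,dQ$ and $d_{\rm TV}(Q,Q')=\frac12|Q-Q'|(\mathbb R^d)$.

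Let $Z$ be the coordinate process on continuous paths, with filtration $(\mathcal F_r)$. Under $\mathbb P_y$, the process $W_r=Z_r-ry$ is a standard Brownian motion. The usual diffusion input $\sqrt{\bar\alpha}\,y+\sqrt{1-\bar\alpha}\,\epsilon$ has the law of $Z_r/\sqrt{r(1+r)}$ at $r=\bar\alpha/(1-\bar\alpha)$. Define

$$\Lambda_r(y)=e^{y\cdot Z_r-r|y|^2/2},\qquad h(r,z)=\int e^{y\cdot z-r|y|^2/2}\,dQ(y).\tag{1}$$

Here $\Lambda_r(y)$ is the density of $\mathbb P_y$ relative to $\mathbb P_0$ on $\mathcal F_r$. The function $h$ is smooth, $h(0,0)=1$, and $\partial_rh+\frac12\Delta h=0$. Inside expectations, functions of $(r,z)$ are evaluated at $(r,Z_r)$.

A *denoiser* is a $C^1$ map $m:[0,\infty)\times\mathbb R^d\to\mathbb R^d$. It has linear growth if $|m(r,z)|/(1+|z|)$ is bounded on bounded time intervals. For such $m$ and $T<\infty$, the loss is

$$\mathcal L_T(m)=\frac12\int\mathbb E_y\int_0^T|m-y|^2dr\,dQ(y)=\int_0^T\mathbb E_0\big[\tfrac12h|m|^2-m\cdot\nabla h\big]dr+\text{const}.\tag{2}$$

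The second expression defines the loss for other denoisers, with $-\infty$ allowed. Its stationary point is $m_*=\nabla h/h$, which is a pointwise maximum where $h<0$.

In these coordinates, the continuous-time reverse diffusion sampler is (Montanari, 2023)

$$dZ_r=m(r,Z_r)\,dr+dB_r,\qquad Z_0=0,\tag{3}$$

where $B$ is a Brownian motion. Let $R^m_T$ be the law of $Z_T/T$, and let $R^m_\infty$ be the law of its limit. If the path explodes or the limit does not exist, the output is a failure symbol $\dagger$.

### 2.2 The generated law

Define the first zero along a path and the survival probability of an outcome:

$$\sigma=\inf\{r:h(r,Z_r)=0\},\qquad S(y)=\mathbb P_y(\sigma=\infty).$$

**Theorem 1 (Repair by survival).** *With $m=m_*$, equation 3 has a unique solution in law, which neither explodes nor reaches $\{h=0\}$. The ratio $Z_r/r$ converges almost surely, and its limit has law*

$$R(Q)(dy)=S(y)\,Q(dy)=S(y)\,Q^+(dy).\tag{4}$$

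*This law minimizes total variation from $Q$ among probability laws. For any two targets,*

$$d_{\rm TV}\{R(Q),R(Q')\}\le d_{\rm TV}(Q,Q').\tag{5}$$

We write $\mathbf R$ for the path law in Theorem 1, $R_T$ for its law of $Z_T/T$, and $R_\infty=R(Q)$. If $Q$ is already a probability law, then $\sigma=\infty$ and $R(Q)=Q$. Appendix A proves Theorems 1–3.

## 3 DOES TRAINING REACH THIS LAW?

### 3.1 Gradient flow on the unbounded loss

Suppose every value $m(r,z)$ is a free parameter, and use the Gaussian norm $\|m\|^2=\int_0^\infty\mathbb E_0|m|^2dr$. At each $r\le T$, the gradient flow of equation 2 is $\partial_\tau m_\tau=\nabla h-hm_\tau$. This equation does not involve $T$, so we use its solution for all $r$:

$$m_\tau=e^{-\tau h}m_0+\nabla h\int_0^\tau e^{-th}\,dt.\tag{6}$$

**Theorem 2 (Convergence under a diverging loss).** *Let $m_0$ be a denoiser of linear growth with $\|m_0\|<\infty$.*

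*(i) If $Q^-\ne0$, then for every sufficiently large $T$ there are $C,\gamma>0$ such that $\mathcal L_T(m_\tau)\le C-\gamma e^{\gamma\tau}$ for all $\tau$.*

*(ii) For every target, every $\tau>0$, and every $0<T\le\infty$,*

$$\mathrm{KL}\big(R_T\,\|\,R_T^{m_\tau}\big)\le\frac{(1+\|m_0\|)^2}{2\tau}.\tag{7}$$

*The order $1/\tau$ cannot be improved in general.*

*(iii) If the gradient is multiplied by any positive $C^1$ learning rate $a(r,z)$, the left side of equation 7 still tends to zero for each $T<\infty$.*

The usual bound of sampling error by excess denoising loss gives no information here, even after restriction to $\{h>0\}$. Near a zero of $h$ with $\nabla h\ne0$, the excess integrand $\frac12h|m-m_*|^2$ behaves like $|\nabla h|^2/(2h)$. Its integral is infinite for every denoiser. The proof instead measures how much time the sampler spends near the zeros of $h$.

### 3.2 A bounded loss for shared parameters

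In a network, divergence on $\{h<0\}$ can affect predictions elsewhere. Discarding those inputs does not give a lower bound uniform over models, because of the divergent integral just described. Discarding the remainder of each noising path after $\sigma$ does. Define the stopped loss

$$\mathcal L^\sigma_T(m)=\frac12\int\mathbb E_y\int_0^{T\wedge\sigma}|m-y|^2dr\,dQ(y).$$

It retains the signed weights and equals $\mathcal L_T$ for probability targets. For point masses and Gaussian nuisance laws, the function $h$ defining the stopping rule has a closed form.

**Theorem 3 (The stopped loss).** *For every target and $0<T<\infty$, there is a finite constant $C_{Q,T}$ such that every denoiser of linear growth satisfies*

$$\mathcal L_T^\sigma(m)-C_{Q,T}=\frac12\mathbb E_{\mathbf R}\int_0^T|m-m_*|^2dr\ \ge\ \mathrm{KL}(R_T\,\|\,R_T^m).\tag{8}$$

For a scalar affine head $m=\beta^\top\phi$, the Gram matrix becomes $\mathbb E_{\mathbf R}\int_0^T\phi\phi^\top dr\succeq0$. Negative curvature of the kind constructed in Proposition 4 of Anonymous (2026) therefore cannot occur after stopping.

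## 4 HOW ACCURATE IS THE REPAIR?

For scalar outcomes, let $F_Q(t)=Q((-\infty,t])$ and

$$D(Q,P)=\|F_Q-F_P\|_{L_2(\mathbb R)}.$$

For probability laws, $D(R,P)^2$ is the excess expected CRPS of forecast $R$ under truth $P$. Projection in this distance never increases error (Anonymous, 2026, Theorem 5 and Appendix B.4). The diffusion repair is defined without reference to $D$, so its accuracy needs a separate argument.

### 4.1 Arbitrary targets

**Theorem 4 (Sharp CRPS inflation).** *Let $Q$ be a scalar target and put $\Gamma=\int(1+y^2)\,d|Q|$. If $P$ is a probability law with $\delta=D(Q,P)\in(0,\infty)$, then*

$$D\{R(Q),P\}^2\le C\delta^2\{1+\log\Gamma+\log^+(1/\delta)\},\tag{9}$$

*where $C$ is absolute. Conversely, for $P$ a point mass at zero, there are targets on $[0,1]$ with $\Gamma\le3$, $\delta\to0$, and $D\{R(Q),P\}^2\ge C^{-1}\delta^2\log(1/\delta)$.*

Thus any CDF error bound for a signed estimator passes to the generated law, up to a logarithm. This includes nuisance-product bounds and Gaussian outcome models.

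### 4.2 Doubly robust targets

Sampling noise costs less than the worst deterministic perturbation. Fix one conditioning stratum, with iid observations $(X_i,A_i,Y_i)$. Let $e(x)>0$ be the propensity of treatment 1, let $P_x$ be its conditional outcome law, and put $P=\mathbb EP_X$. We condition on nuisance fits from independent data. Assume that $c\le\widehat e\le1$ for some $c>0$, and that $P_x$ and $\widehat P_x$ are laws on $[0,1]$. The target is

$$Q_n=\frac1n\sum_{i=1}^n\{w_i\delta_{Y_i}+(1-w_i)\widehat P_{X_i}\},\qquad w_i=\frac{\mathbf 1(A_i=1)}{\widehat e(X_i)}.\tag{10}$$

Each $\widehat P_{X_i}$ may be replaced by the empirical law of a fixed number of independent draws from it, including a single draw. The nuisance product is

$$b=\mathbb E\left[\frac{|\widehat e(X)-e(X)|}{\widehat e(X)}\,d_{\rm TV}(\widehat P_X,P_X)\right].$$

**Theorem 5 (Double robustness and first-order equivalence).**

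*(i) For $n\ge2$, with $C$ depending only on $c$,*

$$\mathbb E\,D\{R(Q_n),P\}^2\le C\frac{\sqrt{\log n}}{n}+2b^2.\tag{11}$$

*(ii) If $P$ has a density bounded below by a fixed $p_0>0$ on $[0,1]$, then*

$$D\{R(Q_n),Q_n\}\le2b+O_p\big(n^{-5/9}\sqrt{\log n}\big).\tag{12}$$

Under (ii) and $b=o(n^{-1/2})$, the generated CDF has the same root-$n$ limit in $L_2$ as the doubly robust CDF estimator, whenever that limit exists. Neither part assumes smoothness or a consistent outcome model.

**Theorem 6 (The logarithm is necessary).** *For every sufficiently large $n$, there is a model as above with $e=\widehat e=1/2$, hence $b=0$, for which*

$$\mathbb E\,D\{R(Q_n),P\}^2\ge C^{-1}\frac{\sqrt{\log n}}{n},$$

*where $C$ is absolute.*

CDF projection has risk $O(1/n)$ when $b=0$. The worst-case cost of leaving the repair to the diffusion is therefore a factor of order $\sqrt{\log n}$. Appendix B proves Theorems 4–6.

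**Example: training time.** Start from $m_0=0$, clip the output to $[0,1]$, and replace $\dagger$ by zero. Equation 7 and Pinsker's inequality put the resulting law within total variation $1/(2\sqrt\tau)$ of $R(Q_n)$. Since $D\le d_{\rm TV}$ on $[0,1]$, its expected CRPS excess is

$$O\big(\sqrt{\log n}/n+b^2+1/\tau\big).$$

Every training time $\tau\ge n$ attains the rate in equation 11.

**Example: positive part.** Total-variation optimality alone does not give this accuracy. Suppose $e=\widehat e=1/2$, the laws $P_x=P$ and $\widehat P_x=\widehat P\ne P$ are atomless, and each row uses one nuisance draw. All atoms are then distinct. The normalized positive part of $Q_n$, which also minimizes total variation, converges weakly to $(2P+\widehat P)/3$. The diffusion repair converges to $P$.

## 5 DISCUSSION

An unbounded signed loss can still determine a generator. Gradient flow diverges on inputs that the limiting sampler never visits, and the generated law converges at a rate independent of the target. This law retains double robustness, with a small but real worst-case CRPS cost.

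The results concern continuous-time sampling and exact integration over diffusion noise. Theorem 2 assumes free function values and does not assert convergence of a finite network on the unstopped loss. Theorem 3 allows shared parameters, but leaves their approximation and optimization errors in equation 8. The constants in the lower bounds are not optimized, and we report no experiments.

## A SAMPLING AND TRAINING

### A.1 The survival formula

*Proof of Theorem 1.* Under $\mathbb P_0$, the process $M_r=h(r,Z_r)=\int\Lambda_r(y)\,dQ(y)$ is a continuous martingale with $M_0=1$ and $dM_r=\nabla h\cdot dZ_r$. The nonnegative martingale $M_{r\wedge\sigma}$ defines consistent densities on $(\mathcal F_r)$, and hence a probability $\mathbf R$ on path space. We have

$$\mathbf R(\sigma\le r)=\mathbb E_0[M_\sigma;\sigma\le r]=0.$$

By Girsanov's theorem, $Z$ solves equation 3 with drift $m_*$ under $\mathbf R$. The drift is locally Lipschitz on $\{h>0\}$, which gives uniqueness.

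For $E\in\mathcal F_r$ and $r'\ge r$,

$$\mathbf R(E)=\mathbb E_0[M_{r'};E,\sigma>r']=\int\mathbb P_y(E,\sigma>r')\,dQ(y).$$

Letting $r'\to\infty$ gives

$$\mathbf R(E)=\int\mathbb P_y(E,\sigma=\infty)\,dQ(y).\tag{13}$$

Both sides are finite signed measures that agree on a generating algebra, so equation 13 holds for all path events. Under $\mathbb P_y$, $Z_r/r\to y$ almost surely. Hence the limit exists under $\mathbf R$ and has law $SQ$. This measure is nonnegative and $Q^+\perp Q^-$, so $SQ^-=0$. This proves equation 4.

Since $R(Q)\le Q^+$, its total variation distance from $Q$ is $Q^-(\mathbb R^d)$. Evaluating on the negative set of $Q$ shows that no probability law is closer.

For equation 5, put $Q''=Q'+(Q-Q')^+$, which dominates both targets. Define $h''$ and $S''$ from $Q''$. Survival is unchanged by positive rescaling, so $R''=S''(Q'')^+$ has mass $Q''(\mathbb R^d)$. Since $h''$ dominates the functions $h$ of both targets, $R''$ dominates both $R(Q)$ and $R(Q')$. Therefore

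$$\{R(Q)-R(Q')\}^+\le R''-R(Q').$$

The right side has mass $(Q-Q')^+(\mathbb R^d)=d_{\rm TV}(Q,Q')$. □

### A.2 Comparing samplers

For integers $k\ge2$, set

$$\rho_k=k\wedge\inf\{r:|Z_r|\ge k\text{ or }h(r,Z_r)\le1/k\}.$$

By Theorem 1, $\rho_k\uparrow\infty$ under $\mathbf R$.

**Lemma 7 (Entropy comparison).** *For every denoiser and $0<T\le\infty$,*

$$\mathrm{KL}(R_T\,\|\,R_T^m)\le\frac12\mathbb E_{\mathbf R}\int_0^T|m-m_*|^2dr.$$

*Proof.* Both drifts are bounded before $\rho_k$. By Girsanov's theorem, the relative entropy of the two path laws stopped at $\rho_k\wedge T$ is $\frac12\mathbb E_{\mathbf R}\int_0^{\rho_k\wedge T}|m-m_*|^2dr$. These stopped paths generate increasing sigma-fields. The relative entropy on the sigma-field they jointly generate is the limit of these values.

For finite $T$, let $O=Z_T/T$ if some $\rho_k\ge T$. For $T=\infty$, let $O=\lim Z_r/r$ if $\rho_k\to\infty$ and the limit exists. Otherwise let $O=\dagger$. This variable is determined by the stopped paths, so data processing bounds the relative entropy of its two laws. Under $\mathbf R$, its law is $R_T$. Under the other sampler, its law restricted to $\mathbb R^d$ is dominated by $R_T^m$. Replacing that restriction by the larger measure can only lower the relative entropy. □

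### A.3 Gradient flow

*Proof of Theorem 2(i).* The signed law of $Z_r/r$ under $\int\mathbb P_y\,dQ(y)$ is $Q*N(0,I/r)$, which converges weakly to $Q$. Thus $h(r,\cdot)$ takes a negative value for some $r$. Take $T>r$. The function also takes positive values, since its Gaussian mean is one.

There is a point where $h<0$ and $hm_0\ne\nabla h$. Otherwise, along a segment from a negative point to the first zero, $\log|h|$ would have bounded derivative while tending to $-\infty$.

By equation 6, the integrand in equation 2 satisfies

$$\partial_\tau\big(\tfrac12h|m_\tau|^2-m_\tau\cdot\nabla h\big)=-e^{-2\tau h}|hm_0-\nabla h|^2.$$

This is nonpositive everywhere. On a space-time neighborhood of the chosen point, it is at most $-\gamma_0e^{\gamma_0\tau}$ for some $\gamma_0>0$. Since $\mathcal L_T(m_0)$ is finite, integration proves the claim. □

*Proof of Theorem 2(ii).* On $\{h>0\}$,

$$m_\tau-m_*=e^{-\tau h}(m_0-m_*).\tag{14}$$

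Under $\mathbf R$, Itô's formula gives $dM_r=\nabla h\cdot dB_r+|\nabla h|^2M_r^{-1}dr$. For $u>0$, define

$$\psi(u)=\int_0^\infty\frac{e^{-2\tau v}}{\max(u,v)}\,dv.$$

Then $\psi\ge0$, $\psi(1)\le1/(2\tau)$, and $(u\psi)''=-e^{-2\tau u}/u$. The drift of $\psi(M_r)$ is therefore

$$\tfrac12|\nabla h|^2\{\psi''(M_r)+2\psi'(M_r)/M_r\}=-\tfrac12e^{-2\tau h}|m_*|^2.$$

Stopping at $\rho_k$, taking expectations, and letting $k\to\infty$ gives

$$\mathbb E_{\mathbf R}\int_0^\infty e^{-2\tau h}|m_*|^2dr\le2\psi(1)\le\frac1\tau.$$

Also, since $ue^{-2\tau u}\le1/\tau$,

$$\mathbb E_{\mathbf R}\int_0^\infty e^{-2\tau h}|m_0|^2dr=\int_0^\infty\mathbb E_0[he^{-2\tau h}|m_0|^2;\sigma>r]\,dr\le\frac{\|m_0\|^2}{\tau}.$$

Equation 14, Minkowski's inequality, and Lemma 7 prove equation 7.

For sharpness, take $d=1$, $Q=\delta_1$, $m_0=0$, and $\tau\ge1$. Under the trained sampler, $U_r=Z_r-r/2+\log\tau$ starts at $\log\tau$ and has drift $\frac12-\exp(-e^{U_r})$. Its scale density is

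$$s(u)=\exp\Big\{-u+2\int_0^u\exp(-e^t)\,dt\Big\}.$$

This function is integrable on $\mathbb R$ and is at least $e^{-u}$ for $u\ge0$. Hence $U_r\to-\infty$ with probability $\int_{\log\tau}^\infty s\big/\int_{\mathbb R}s\ge1/(C\tau)$. On that event the drift of $Z$ tends to zero, and so does $Z_r/r$. Thus

$$\mathrm{KL}(\delta_1\,\|\,R_\infty^{m_\tau})=-\log R_\infty^{m_\tau}(\{1\})\ge1/(C\tau).\qquad\square$$

### A.4 Finite energy and the stopped loss

*Proof of Theorems 3 and 2(iii).* We first show that

$$\mathbb E_{\mathbf R}\int_0^T|m_*|^2dr<\infty.\tag{15}$$

Under $\mathbf R$, $d\log M_r=m_*\cdot dB_r+\frac12|m_*|^2dr$. The function $\Phi(u)=|u|\log^+|u|$ is convex, so optional stopping gives

$$\frac12\mathbb E_{\mathbf R}\int_0^{\rho_k\wedge T}|m_*|^2dr=\mathbb E_0[M_{\rho_k\wedge T}\log M_{\rho_k\wedge T}]\le\mathbb E_0\Phi(M_T).$$

Jensen's inequality for the normalized measure $|Q|$ bounds the last term by

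$$\int\big\{\log|Q|(\mathbb R^d)+|y|\sqrt T+T|y|^2/2\big\}\,d|Q|(y)<\infty.$$

This proves equation 15. By equation 13, every denoiser of linear growth is also square integrable under $\mathbf R$ on $[0,T]$.

Expand the square in the stopped loss and change measure at each $r$. Up to a finite constant independent of $m$, it equals

$$\int_0^T\mathbb E_0\big[\tfrac12h|m|^2-m\cdot\nabla h;\sigma>r\big]dr=\mathbb E_{\mathbf R}\int_0^T\big(\tfrac12|m|^2-m\cdot m_*\big)dr.$$

Equation 15 allows us to complete the square. Lemma 7 then gives equation 8.

With learning rate $a$, the factor in equation 14 becomes $e^{-\tau ah}$. Dominated convergence and Lemma 7 prove Theorem 2(iii). □

## B ACCURACY OF THE REPAIR

Throughout this appendix $d=1$. Constants $C$ are absolute, except in Appendix B.3, where they may depend on $c$.

Let $\mathcal T$ consist of the functions $f$ with $f'\in C_c^\infty(\mathbb R)$ and $\|f'\|_2\le1$. They are bounded and satisfy $|f(y)-f(z)|\le|y-z|^{1/2}$. Integration by parts gives

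$$D(Q,P)=\sup_{f\in\mathcal T}(Q-P)f,\qquad|(Q-P)g|\le D(Q,P)\|g'\|_2\tag{16}$$

for every bounded $C^1$ function $g$ with $g'\in L_2$.

### B.1 Cancellation at the first zero

Let $U$ be bounded and $\mathcal F_\sigma$-measurable. The likelihood-ratio identity at a stopping time is $\mathbb E_y[U;\sigma<\infty]=\mathbb E_0[U\Lambda_\sigma(y);\sigma<\infty]$. Integrating it gives

$$\int\mathbb E_y[U;\sigma<\infty]\,dQ(y)=\mathbb E_0[U\,h(\sigma,Z_\sigma);\sigma<\infty]=0.\tag{17}$$

Consequently, for any such $U$,

$$\{Q-R(Q)\}f=\int\mathbb E_y[f(y)-U;\sigma<\infty]\,dQ(y).\tag{18}$$

We choose $U$ to make the integrand essentially nonpositive, so that $Q$ can be replaced by $Q-P$ in an upper bound.

Fix $\ell\ge1$ with $\Gamma\le e^\ell$, and set $J=\lceil10\ell\rceil$ and $L=10\sqrt\ell$. For $f\in\mathcal T$ and $j\in\mathbb Z$, define

$$I_j=\{4^j\le\sigma<4^{j+1}\},\qquad\kappa_j=\max\{f(z):|z-Z_\sigma/\sigma|\le L2^{-j}\},$$

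$$g_j(y)=\mathbb E_y[f(y)-\kappa_j;I_j],\qquad v_j(y)=\mathbb P_y(\sigma<4^j).$$

Under $\mathbb P_y$, put $K_j=2^{-j}\sup_{r\le4^{j+1}}|W_r|$. Then $\mathbb P_y(K_j>t)\le2e^{-t^2/8}$, and on $I_j$,

$$|W_\sigma|\le2^jK_j,\qquad|Z_\sigma/\sigma-y|\le2^{-j}K_j.\tag{19}$$

**Lemma 8 (Decomposition by noise level).** *For every probability law $P$,*

$$\{Q-R(Q)\}f\le\sum_{j=-J}^{J-1}(Q-P)g_j+Ce^{-\ell}.\tag{20}$$

*If $f\le0$, then for every integer $0\le k\le J$,*

$$\{Q-R(Q)\}f\le(Q-P)(fv_k)+\sum_{j=k}^{J-1}(Q-P)g_j+Ce^{-\ell}.\tag{21}$$

*Proof.* In equation 18, choose $U=\kappa_j$ on $I_j$ for $-J\le j<J$. This event contributes $Qg_j$. If $K_j\le L$, equation 19 gives $f(y)\le\kappa_j$. In all cases, $f(y)-\kappa_j\le f(y)-f(Z_\sigma/\sigma)\le(2^{-j}K_j)^{1/2}$. Cauchy–Schwarz therefore gives

$$\sum_{j=-J}^{J-1}\sup_y g_j(y)^+\le CJ2^{J/2}e^{-L^2/16}\le Ce^{-\ell}.$$

Replacing each $Qg_j$ by $(Q-P)g_j$ costs at most this amount in total.

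On $\{4^J\le\sigma<\infty\}$, choose $U=f(Z_\sigma/\sigma)$. By Brownian time inversion, the contribution is at most

$$\Gamma\,\mathbb E\sup_{r\ge4^J}(|W_r|/r)^{1/2}\le C\Gamma2^{-J/2}\le Ce^{-\ell}.$$

On $\{\sigma<4^{-J}\}$, choose $U=f(0)$. The total variation bound for two shifted Gaussians gives $\mathbb E_0|\Lambda_r(y)-1|\le|y|\sqrt r$. Doob's inequality then gives

$$\mathbb P_0(\sigma\le r)\le\mathbb E_0|M_r-1|\le\Gamma\sqrt r,$$

and hence $\mathbb P_y(\sigma\le r)\le(\Gamma+|y|)\sqrt r$. This event contributes at most

$$2^{-J}\int|y|^{1/2}(\Gamma+|y|)\,d|Q|\le2\Gamma^22^{-J}\le Ce^{-\ell},$$

which proves equation 20.

For equation 21, instead choose $U=0$ on $\{\sigma<4^k\}$. Its contribution is $Q(fv_k)\le(Q-P)(fv_k)$, because $fv_k\le0$. □

### B.2 Regularity and the deterministic bound

**Lemma 9 (Summing noise levels).** *Each $g_j$ is bounded and smooth, with $\|g_j\|_2\le CL2^{-j}$. For every finite $\mathcal J\subset\mathbb Z$,*

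$$\Big\|\sum_{j\in\mathcal J}g_j'\Big\|_2\le CL.$$

*Moreover, $|v_k'|\le2^k$.*

*Proof.* Let $U$ be bounded and $\mathcal F_\sigma$-measurable, and let $I\in\mathcal F_\sigma$ be an event on which $\sigma$ is bounded. The Brownian maximum on a bounded interval has all exponential moments, so we may differentiate $\mathbb E_0[U\Lambda_\sigma(y);I]$ under the expectation. This gives

$$\partial_y\mathbb E_y[U;I]=\mathbb E_y[UW_\sigma;I],\qquad\partial_y^2\mathbb E_y[U;I]=\mathbb E_y[U(W_\sigma^2-\sigma);I].\tag{22}$$

In particular, $|v_k'|\le\mathbb E_y|W_{\sigma\wedge4^k}|\le2^k$. For $u_j(y)=\mathbb P_y(I_j)$, disjointness, equation 19, and Cauchy–Schwarz give

$$\sum_ju_j\le1,\qquad|u_j'|\le C2^ju_j^{1/2}.\tag{23}$$

Let $\mu$ be the uncentered Hardy–Littlewood maximal function of $f'$. Then $\|\mu\|_2\le C$, $|f'|\le\mu$, and $|f(y)-f(z)|\le|y-z|\mu(y)$. The Gaussian smoothing $f_j=f*N(0,4^{-j})$ satisfies $|f-f_j|\le2^{-j}\mu$ and $|f_j'|\le\mu$. Plancherel's identity also gives

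$$\sum_{j\in\mathbb Z}\big(4^j\|f-f_j\|_2^2+4^{-j}\|f_j''\|_2^2\big)\le C.\tag{24}$$

Indeed, with $t=4^{-j}\omega^2$, the $j$th multiplier of $|\widehat{f'}(\omega)|^2$ is $(1-e^{-t/2})^2/t+te^{-t}\le C\min(t,1/t)$.

Write $g_j=(f-f_j)u_j+G_j$, where $G_j(y)=\mathbb E_y[f_j(y)-\kappa_j;I_j]$. By equation 23,

$$\Big|\sum_{j\in\mathcal J}\{(f-f_j)u_j\}'\Big|\le2\mu+C\Big(\sum_j4^j|f-f_j|^2\Big)^{1/2}.$$

Equation 24 bounds the $L_2$ norm of the right side by $C$.

On $I_j$, we have $|f_j(y)-\kappa_j|\le2^{-j}(1+K_j+L)\mu(y)$ and $|W_\sigma^2-\sigma|\le4^j(K_j^2+4)$. Equation 22 gives

$$G_j''=f_j''u_j+2f_j'u_j'+\mathbb E_y[\{f_j(y)-\kappa_j\}(W_\sigma^2-\sigma);I_j].$$

Applying Cauchy–Schwarz to the expectations yields

$$|G_j|\le CL2^{-j}\mu u_j^{1/2},\qquad|G_j''|\le|f_j''|+CL2^j\mu u_j^{1/2}.$$

The first bound and $|f-f_j|\le2^{-j}\mu$ prove $\|g_j\|_2\le CL2^{-j}$. Both bounds, with equations 23–24, give

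$$\sum_j\big(4^j\|G_j\|_2^2+4^{-j}\|G_j''\|_2^2\big)\le CL^2.$$

Finally, at each frequency $\omega$,

$$\omega^2\Big|\sum_{j\in\mathcal J}\widehat G_j\Big|^2\le\Big(\sum_{j\in\mathbb Z}\frac{\omega^2}{4^j+4^{-j}\omega^4}\Big)\sum_{j\in\mathcal J}(4^j+4^{-j}\omega^4)|\widehat G_j|^2.$$

The first factor is bounded uniformly in $\omega$. Integration gives $\|\sum_{j\in\mathcal J}G_j'\|_2\le CL$. □

*Proof of the upper bound in Theorem 4.* Take $\ell=1+\log\Gamma+\log^+(1/\delta)$, so that $e^{-\ell}\le\delta$. Equations 16 and 20 and Lemma 9 give $D\{Q,R(Q)\}\le CL\delta$. The triangle inequality proves equation 9. □

### B.3 Sampling error and product bias

*Proof of Theorem 5.* Put $\xi=Q_n-\mathbb EQ_n$ and $Q^\circ=P+\xi$. The doubly robust identity

$$\mathbb EQ_n-P=\mathbb E\Big[\frac{\widehat e(X)-e(X)}{\widehat e(X)}(\widehat P_X-P_X)\Big]$$

gives $d_{\rm TV}(Q_n,Q^\circ)\le b$. By equation 5 and the common support $[0,1]$,

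$$D(Q_n,Q^\circ)\le b,\qquad D\{R(Q_n),R(Q^\circ)\}\le b.\tag{25}$$

The summands of $Q_n$ are iid and have variation norm at most $2/c$, with or without nuisance draws. Hence $\mathbb ED(Q^\circ,P)^2\le4/(c^2n)$, and $Q^\circ$ has $\Gamma\le10/c$. We apply Lemmas 8–9 to $Q^\circ$ with $\ell=\log(10n/c)$.

The functions in those lemmas depend on the data, so we need a sampling bound that is uniform over functions. Norms in the rest of this proof are taken on $[0,1]$. For $\lambda>0$, define

$$\chi_i(y)=\sqrt2\cos(\pi iy),\qquad\Delta_\lambda^2=\sum_{i\ge1}\frac{\lambda}{\lambda^2+\pi^2i^2}(\xi\chi_i)^2.$$

The weights sum to at most $1/2$, and $\mathbb E(\xi\chi_i)^2\le8/(c^2n)$. Thus $\mathbb E\Delta_\lambda^2\le4/(c^2n)$ for every $\lambda$. The cosine series of any $g\in C^1[0,1]$ converges uniformly, and $\xi$ has mass zero. Cauchy–Schwarz and Parseval's identity give, simultaneously for all such $g$,

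$$|\xi g|\le\Delta_\lambda\big(\lambda^{1/2}\|g\|_2+\lambda^{-1/2}\|g'\|_2\big).\tag{26}$$

For measures on $[0,1]$, the supremum in equation 16 may be restricted to $f'$ supported in $(0,1)$. Subtracting a constant gives $-1\le f\le0$. Then $\|fv_k\|_2\le\|v_k\|_2$ and $\|(fv_k)'\|_2\le2^{k+1}$. Apply equation 26 to the terms of equation 21, using parameter $2^j$ for $g_j$. For every $\lambda>0$ and $0\le k\le J$, this gives

$$D\{Q^\circ,R(Q^\circ)\}\le\Delta_\lambda\big(\lambda^{1/2}\|v_k\|_2+2^{k+1}\lambda^{-1/2}\big)+CL\sum_{j=k}^{J-1}2^{-j/2}\Delta_{2^j}+\frac Cn.\tag{27}$$

For (i), choose $L\le2^k<2L$ and $\lambda=2^k$. Since $\|v_k\|_2\le1$, Minkowski's inequality gives

$$\mathbb ED\{Q^\circ,R(Q^\circ)\}^2\le CL/n.$$

Now $L\le C\sqrt{\log n}$. The triangle inequality and equation 25 prove equation 11.

For (ii), choose $2^k\asymp n^{1/9}$. Equation 17 with $U=\mathbf 1(\sigma<4^k)$ gives $Q^\circ v_k=0$. Since $0\le v_k\le1$, equation 26 implies

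$$p_0\|v_k\|_2^2\le Pv_k=-\xi v_k\le2^{1+k/2}\Delta_{2^k}=O_p(n^{-4/9}).$$

Take $\lambda=n^{1/3}$ in equation 27. Its first term is $O_p(n^{-5/9})$, and its second is $O_p(Ln^{-5/9})$. Equation 25 gives equation 12. □

### B.4 The two converse constructions

Both lower bounds place a large atom at zero and small signed atoms in $(1/2,1]$. The large atom keeps $h$ positive along typical paths until the small atoms can be distinguished. The small positive atoms then survive, instead of cancelling their negative neighbors.

**Lemma 10 (Survival beside a large atom).** *Let $a_j=\frac12+\frac j{2N}$ for $1\le j\le N$, and let*

$$Q=\Big(1-\sum_jq_j\Big)\delta_0+\sum_jq_j\delta_{a_j},\qquad V=\sum_j|q_j|\le e^{-300N^2}.$$

*Then*

$$\sqrt2\,D\{R(Q),\delta_0\}\ge\frac12\sum_jq_j^+-\frac V8.$$

*Proof.* Put $s=1/(2N)$ and $r_*=64/s^2=256N^2$. Under $\mathbb P_{a_j}$, consider the event

$$|W_r|\le s\max(r,r_*)/4\quad\text{for all }r.$$

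By Kolmogorov's maximal inequality, it fails on $[0,r_*]$ with probability at most $16/(s^2r_*)=1/4$. Time inversion gives the same bound on $[r_*,\infty)$. We work on this event, which has probability at least $1/2$.

For $r\le r_*$, each $\Lambda_r(a_i)\le e^{|W_r|+r/2}\le e^{r_*}$. Therefore $M_r\ge1-V-Ve^{r_*}>0$. For $r\ge r_*$ and $i\ne j$,

$$\frac{\Lambda_r(a_i)}{\Lambda_r(a_j)}=e^{(a_i-a_j)W_r-r(a_i-a_j)^2/2}\le e^{-16(i-j)^2}.$$

Thus $M_r\ge\Lambda_r(a_j)(q_j-t_j)$, where $t_j=\sum_{i\ne j}|q_i|e^{-16(i-j)^2}$. It follows that $S(a_j)\ge1/2$ whenever $q_j>t_j$. Since $\sum_jt_j\le V/4$, equation 4 gives

$$R(Q)\big((\tfrac12,1]\big)\ge\frac12\sum_j(q_j^+-t_j)\ge\frac12\sum_jq_j^+-\frac V8.$$

The absolute CDF error equals the left side throughout $[0,1/2]$. □

*Proof of the lower bound in Theorem 4.* Take $N$ even, $V=e^{-300N^2}$, and $q_j=(-1)^jV/N$. Then $\Gamma\le3$. The target's CDF error has magnitude $V/N$ on a set of length $1/4$ and vanishes elsewhere, so $\delta=V/(2N)$. Lemma 10 gives

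$$D\{R(Q),\delta_0\}^2\ge V^2/128=N^2\delta^2/32.$$

Since $\log(1/\delta)=300N^2+\log(2N)$, letting $N\to\infty$ proves the claim. □

*Proof of Theorem 6.* Set $N=\lfloor\sqrt{(\log n)/1200}\rfloor$. Let $X$ be uniform on $\{1,\ldots,N\}$, let $A$ be an independent Bernoulli$(1/2)$ variable, and let $Y=0$. Take $\widehat e=1/2$ and $\widehat P_j=\delta_{a_j}$. The sampled and integrated targets coincide. They have the form in Lemma 10, with

$$q_j=\frac1n\sum_{i=1}^n\mathbf 1(X_i=j)(1-2A_i).$$

Each $q_j$ is symmetric, with $\mathbb Eq_j^2=1/(nN)$ and $\mathbb Eq_j^4\le4/(nN)^2$. Hölder's inequality gives $\mathbb E|q_j|\ge\frac12(nN)^{-1/2}$. Consequently,

$$\mathbb EV\ge\tfrac12\sqrt{N/n},\qquad\mathbb E\sum_jq_j^+=\tfrac12\mathbb EV,\qquad\mathbb EV^2\le N/n.$$

Lemma 10 applies when $V\le n^{-1/4}$, and $\mathbb E[V;V>n^{-1/4}]\le n^{1/4}\mathbb EV^2\le Nn^{-3/4}$. Hence

$$\sqrt2\,\mathbb ED\{R(Q_n),\delta_0\}\ge\tfrac1{16}\sqrt{N/n}-Nn^{-3/4}.$$

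The last term is negligible. Jensen's inequality and $N\asymp\sqrt{\log n}$ complete the proof. □

## C RELATED WORK

GDR-learners (Melnychuk & Feuerriegel, 2026) and DoubleGen (Luedtke & Fukumizu, 2025) train generators with doubly robust losses. DoubleGen's rate guarantees concern risk minimization over classes with bounded loss and controlled entropy. Anonymous (2026) establishes unboundedness and analyzes explicit projection, with an isotonic precedent in Westling et al. (2020). Our results cover training when no minimizer exists and no projection is applied.

Signed Rectified Flow (Liao et al., 2026a) studies the exact ODE for a signed target. Under regularity assumptions, its law is the signed density restricted to an implicitly determined reachable set, and it minimizes total variation. Avoidance of the negative region and total-variation optimality in Theorem 1 are stochastic counterparts of those results. Liao et al. (2026b) identify the saddle structure of the signed loss and stabilize network training with a drift constraint. Ma et al. (2026) also interpret negatively weighted training through signed measures. To our knowledge, convergence of the generated law along the divergent gradient flow, the stopped loss, and the sharp CRPS rates are new.

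The coordinates in Section 2 are those of stochastic localization (Eldan, 2013; Montanari, 2023). The measure $\mathbf R$ is a Doob transform, under which $M$ is a time-changed three-dimensional Bessel process (Revuz & Yor, 1999). The function $\psi$ in Appendix A.3 is a Green potential of that process. Mixture martingales and likelihood-ratio identities at boundary crossings are classical in sequential analysis (Robbins & Siegmund, 1970). Lemma 7 is the standard Girsanov comparison, used for diffusion samplers by Chen et al. (2023). The derivation of equation 5 from monotonicity and conservation of mass is the argument of Crandall & Tartar (1980).
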